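\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{algo}{Reconstruction Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\CN}{\mathbb{C}}
\newcommand{\RN}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf The Sampling Rate of Stable Phase Retrieval\\ from Coded Diffraction Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
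This paper determines how many samples of coded diffraction patterns are needed to recover a signal in $\CN^N$ with a noise amplification that does not depend on $N$. Existing guarantees use at least of the order of $N\log N$ samples. It is shown that the logarithm is needed only in the number of masks. With $\mathcal{O}(\log N)$ independent Gaussian masks, a total of $(4+\varepsilon)N$ randomly placed samples determines all signals stably, and $(2+\varepsilon)N$ samples suffice for any given signal. PhaseLift recovers all signals stably from $\mathcal{O}(N)$ such samples. For masks arranged in small linearly dependent groups, an algorithm of nearly linear complexity works at every rate above $4$ and $2$, respectively. The constants $4$ and $2$ are optimal, and stability for all signals is impossible with $o(\log N)$ masks.
\end{abstract}

\section{Introduction}
\label{sec:Intro}

A detector in a diffraction experiment records the squared modulus of a Fourier transform. A common way to make up for the lost phase is to repeat the experiment with several known masks behind the object. Such a system has two separate costs: the number of masks and the total number of recorded samples. One wants both to be small, and one wants a fast reconstruction whose sensitivity to noise does not grow with the dimension $N$ of the signal.

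For unstructured measurement vectors the necessary number of samples is well understood. All signals are determined by $4N-4$ generic intensities \cite{BCE,CEHV}, and $4N-\mathcal{O}(\log N)$ are necessary \cite{HMW}. For almost all signals the minimum is $2N$ \cite{Xu}. Efficient algorithms are known for particular sets of $6N-3$ and $5N-6$ vectors \cite{BH,Kech}, but without error bounds independent of $N$. Such bounds hold for the semidefinite program PhaseLift \cite{CSV} with $CN$ Gaussian vectors, where $C$ is a large constant \cite{CL}.

Less is known for masked Fourier measurements. Pohl, Yang and Boche \cite{PYB}, following their work on time-limited signals \cite{PYB2}, gave a scheme with four masks and about $4N$ samples. It solves a two-dimensional phase retrieval problem at every frequency and then aligns the phases of the pieces. The scheme excludes a union of subspaces, and its error bounds deteriorate near this set. For random masks, PhaseLift recovers a fixed signal from $\mathcal{O}(\log^4 N)$ diffraction patterns \cite{CLS}. This number was lowered to $\mathcal{O}(\log^2N)$ in \cite{GKK} and recently to $\mathcal{O}(\log N)$ by Huang and Li \cite{HL}, and a stability estimate with $\mathcal{O}(\log N)$ patterns followed in \cite{CJWX}. The polarization method \cite{ABFM} gives $\mathcal{O}(\log N)$ masks which determine every signal \cite{BCM}. These results for random masks record every pattern completely, and so they need at least of the order of $N\log N$ samples. For complete patterns in the random model of \cite{GKK,HL}, that order is optimal.

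In this work we show that the low sampling rate aimed at in \cite{PYB} is compatible with stable recovery of all signals. We use $\mathcal{O}(\log N)$ masks and record only a fraction of order $1/\log N$ of each pattern. Sec.~\ref{sec:Meas} describes the measurements and states the main results. Every rate above $4$ samples per unknown gives stability for all signals, and every rate above $2$ gives stability for a given signal, with constants independent of $N$. This holds for independent Gaussian masks. It also holds for masks which are grouped as in \cite{PYB}, and for these we give an algorithm of nearly linear complexity.

The difficulty is that a mask has only $N$ random entries, which all of its samples share, and that a sparse signal meets few of them. The usual union bound over signals therefore fails. Sec.~\ref{sec:Stability} proves a general theorem which says that the dimension count valid for Gaussian matrices nevertheless remains valid, without loss in the rate. Sec.~\ref{sec:SDP} shows that PhaseLift needs only $\mathcal{O}(N)$ samples of the patterns, and Sec.~\ref{sec:Lower} gives the matching lower bounds.

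\section{Notations and Preliminary Results}
\label{sec:Notations}

Signals $x\in\CN^N$ are indexed by a finite abelian group $G$ with $N$ elements. This covers sequences as well as images of any dimension. The discrete Fourier transform is
\[
 (\mathcal{F}x)[\omega]=\sum_{t\in G}x[t]\,\overline{\omega(t)},\qquad \omega\in\widehat G,
\]
where $\widehat G$ is the group of characters. We write $\|\cdot\|$ for the Euclidean and the Frobenius norm, $\|\cdot\|_{\op}$ for the spectral norm, and $\|\cdot\|_{\tr}$ for the trace norm. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$. For $b\in\RN^L$ we put $\|b\|_{\av}=\frac1L\sum_l|b[l]|$.

A measurement system consists of masks $p_1,\dots,p_M\in\CN^N$ and sampling sets $\Omega_1,\dots,\Omega_M\subset\widehat G$. It records the $L=\sum_i|\Omega_i|$ numbers
\begin{equation}
\label{equ:System}
 \big|\mathcal{F}(p_i\,x)[\omega]\big|^2,\qquad i=1,\dots,M,\quad \omega\in\Omega_i .
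\end{equation}
These have the form $|v_l^*x|^2$, $l=1,\dots,L$, and we set $\A(H)=(v_l^*Hv_l)_{l=1}^L$ for Hermitian $H$. The system is called \emph{$C$-stable at $x$} if
\begin{equation}
\label{equ:Stable}
 C^{-1}\|zz^*-xx^*\|\ \le\ \|\A(zz^*-xx^*)\|_{\av}\ \le\ C\,\|zz^*-xx^*\|\qquad\text{for all }z\in\CN^N .
\end{equation}
The matrix distance controls the distance modulo a global phase. Indeed,
\begin{equation}
\label{equ:Orbit}
 \|zz^*-xx^*\|^2\ \ge\ \tfrac12\big(\|z\|^2+\|x\|^2\big)^2-2|x^*z|^2\ \ge\ \tfrac12\|x\|^2\min_{|c|=1}\|z-cx\|^2 .
\end{equation}
Taking $z=x+sh$ with $s\to0$ shows that \eqref{equ:Stable} implies the same bounds on the real subspace $\mathcal{T}_x=\{xh^*+hx^*:h\in\CN^N\}$.

A vector or matrix is \emph{standard Gaussian} if its entries are independent circular complex Gaussian variables of variance one. If $\Gamma\in\CN^{K\times r}$ is standard Gaussian and $Q\succeq0$ is an $r\times r$ matrix, then $\gamma_Q$ denotes the law of $\Gamma Q^{1/2}$. We write $\mu(\phi)=\int\phi\,d\mu$, and $d_{\mathrm{BL}}(\mu,\mu')$ is the supremum of $|\mu(\phi)-\mu'(\phi)|$ over all $1$-Lipschitz functions with $|\phi|\le1$. Relative entropy is denoted by $D(\cdot\|\cdot)$. Besides textbook concentration inequalities, we use the following two results.

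\begin{theorem}[Talagrand \cite{Tal}]
\label{thm:Tal}
Let $\gamma$ be the standard Gaussian measure on $\CN^d$, and let $\zeta$ have a law $\mu$ with $D(\mu\|\gamma)<\infty$. The increasing triangular map from $\mu$ to $\gamma$ sends $\zeta$ to a standard Gaussian vector $\zeta'$ with $\EX\|\zeta-\zeta'\|^2\le 2D(\mu\|\gamma)$.
\end{theorem}

This map is built from conditional distribution functions. It therefore depends measurably on any parameter on which $\mu$ depends measurably.

\begin{theorem}[Wongkew \cite{Won}]
\label{thm:Tube}
Let $Z\subset\RN^d$ be semialgebraic of codimension at least $\kappa$. There is a constant $C$ such that for $0<\delta\le1$ the $\delta$-neighborhood of $Z$ meets every unit ball in a set of volume at most $C\delta^\kappa$.
\end{theorem}

The result is stated in \cite{Won} for algebraic sets, and it applies to the Zariski closure of $Z$. Summing over unit balls, we see that a fixed nondegenerate Gaussian measure gives mass $\mathcal{O}(\delta^\kappa)$ to this neighborhood.

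\section{Measurement Vectors and Reconstruction}
\label{sec:Meas}

\subsection{Random modulations sampled at a low rate}
\label{sec:Design}

Fix a rate $R\ge1$ and a \emph{local frame}, that is, unit vectors $a_1,\dots,a_B$ which span $\CN^K$. For an integer $m$ put
\[
 n=\lceil RN/(mB)\rceil,\qquad J=mn .
\]
For $i=1,\dots,m$ draw standard Gaussian vectors $g_i[t]\in\CN^K$, $t\in G$, and a uniformly distributed $n$-element set $\Omega_i\subset\widehat G$, all independently. The $i$-th group of masks is
\begin{equation}
\label{equ:Masks}
 p_{i,l}[t]=a_l^*\,g_i[t],\qquad l=1,\dots,B,
\end{equation}
and each mask of this group is sampled on $\Omega_i$. There are $M=mB$ masks and $L=JB$ samples, so that
\[
 RN\le L\le RN+M .
\]
Define linear maps $T_{i,\omega}:\CN^N\to\CN^K$ and the local intensity map $\B:\CN^K\to\RN^B$ by
\[
 T_{i,\omega}\,x=\sum_{t\in G}\overline{\omega(t)}\,g_i[t]\,x[t],
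 \qquad \B(u)=\big(|a_l^*u|^2\big)_{l=1}^B .
\]
The letter $j$ will run over the $J$ pairs $(i,\omega)$ with $\omega\in\Omega_i$. The data $\A(xx^*)$ consist of the blocks $\B(T_jx)$.

We say that a statement holds \emph{with high probability} if there is a constant $C$ such that it holds with probability at least $1-CN^{-2}$ whenever
\begin{equation}
\label{equ:Range}
 N\ge C\qquad\text{and}\qquad C\log N\le m\le N^{1/4}.
\end{equation}
Constants may depend on $R$, on the local frame, and on other parameters declared as fixed. They never depend on $G$, $N$, $m$, or the signal. The case of interest is $m=\lceil C\log N\rceil$.

The choice $K=B=1$ and $a_1=1$ gives ordinary coded diffraction patterns with independent Gaussian masks, of which about $RN$ random pixels are kept.

\begin{theorem}
\label{thm:Main}
Let $K=B=1$. For every $R>2$ there is a constant $C$ with the following properties.
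\begin{enumerate}
\item For each $x\in\CN^N$, the system is $C$-stable at $x$ with high probability.
\item If $R>4$, then with high probability the system is $C$-stable at all $x\in\CN^N$ simultaneously.
\end{enumerate}
\end{theorem}

The proof is given in Sec.~\ref{sec:Bounds}.

\subsection{Local frames and recovery algorithm}
\label{sec:Algo}

The local frame in \cite{PYB} consists of four vectors in $\CN^2$, and each block is determined up to a phase. To reach the rates of Theorem~\ref{thm:Main} with a fast algorithm, we use only about $2K$ vectors in $\CN^K$. A block then need not be determined by its intensities, but it is confined to a subspace of small dimension.

\begin{lemma}
\label{lem:Local}
Let $k\ge2$, $K=k^2$ and $B=2k^2+2k+1$. There is a local frame such that for every $y\in\RN^B$ the set $\B^{-1}(y)$ spans a subspace of dimension at most $k$.
\end{lemma}

\begin{proof}
Let $u_0,\dots,u_k\in\CN^K$ be linearly independent. Then $a\mapsto(a^*u_0,\dots,a^*u_k)$ maps $\CN^K$ onto $\CN^{k+1}$. Hence the vectors $a$ with $|a^*u_0|=\dots=|a^*u_k|$ form a set of real dimension $2K-k$. The semialgebraic set of all tuples $(u_0,\dots,u_k,a_1,\dots,a_B)$ with independent $u_i$ and $\B(u_0)=\dots=\B(u_k)$ thus has dimension
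\[
 2K(k+1)+B(2K-k)=2KB-k .
\]
Its projection to $(\CN^K)^B$ is a null set. Choose a spanning family of nonzero vectors outside this projection and normalize them.
\end{proof}

The next lemma is a version of this property for noisy data.

\begin{lemma}
\label{lem:List}
Take the frame of Lemma~\ref{lem:Local} and let $\delta>0$. There are a constant $C_\delta$ and a rule which assigns to each $y\in\RN^B$, in a bounded number of operations, a subspace $\mathcal{L}(y)\subset\CN^K$ of dimension at most $k$ such that
\begin{equation}
\label{equ:List}
 \dist\big(u,\mathcal{L}(y)\big)^2\le\delta\|u\|^2+C_\delta\|\B(u)-y\|_1\qquad\text{for all }u\in\CN^K .
\end{equation}
\end{lemma}

\begin{proof}
Since the frame spans $\CN^K$, we have $\|u\|^2\le C\|\B(u)\|_1$. So we may take $\mathcal{L}(0)=\{0\}$, and by homogeneity it remains to treat $\|y\|_1=1$. Let $\mathcal{L}_y$ be the span of $\B^{-1}(y)$. There is $\tau_y>0$ such that $\|\B(u)-y\|_1\le2\tau_y$ implies $\dist(u,\mathcal{L}_y)^2\le\delta\|u\|^2$. Otherwise a sequence of counterexamples would accumulate at a nonzero point of $\B^{-1}(y)$ outside $\mathcal{L}_y$.

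Cover the unit sphere of the norm $\|\cdot\|_1$ by finitely many balls with centers $y_i$ and radii $\tau_{y_i}$, and let $\tau$ be the least radius. Put $\mathcal{L}(y)=\mathcal{L}_{y_i}$ for the first ball containing $y$. If $e=\|\B(u)-y\|_1\le\tau$, then \eqref{equ:List} holds by construction. If $e>\tau$, then $\|u\|^2\le C(1+e)\le C(1+1/\tau)\,e$.
\end{proof}

Now suppose that $b=\A(xx^*)+\nu$ is given, with an arbitrary noise vector $\nu\in\RN^L$. Define
\[
 \ell(z)=\|\A(zz^*)-b\|_{\av},\qquad
 \partial\ell(z)=\frac2L\sum_{l=1}^L\sign\big(|v_l^*z|^2-b[l]\big)\,v_lv_l^*z .
\]
The constants in the following algorithm depend only on $R$. They are fixed in Sec.~\ref{sec:Stability}.

\begin{algo}
Let an accuracy $0<\tau<1/2$ be given. If $b=0$, return $0$. Otherwise scale the data so that $\|b\|_{\av}=1$, and undo the scaling at the end.
\begin{enumerate}
\item Split $b$ into blocks $b_j\in\RN^B$. Let $P_j$ be the orthogonal projection onto $\mathcal{L}(b_j)^\perp$, and let
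\begin{equation}
\label{equ:Y}
 Y=\frac1J\sum_jT_j^*P_jT_j .
\end{equation}
\item Draw a standard Gaussian matrix $\Gamma\in\CN^{N\times K}$. Compute the column space $\mathcal{U}$ of $(I-Y/2\beta)^q\,\Gamma$, where $q=\mathcal{O}(\log N)$.
\item Take a net of fixed mesh in a ball of fixed radius in $\mathcal{U}$. Starting from each of its points, perform $\mathcal{O}(\log(1/\tau))$ steps $z_{i+1}=z_i-h_i\,\partial\ell(z_i)$ with geometrically decreasing $h_i$.
\item Among $0$ and all the points $z_i$, return a vector $\widetilde x$ with the least value of $\ell$.
\end{enumerate}
\end{algo}

\begin{theorem}
\label{thm:Fast}
For every $R>2$ there are a local frame and a constant $C$ such that, for each $x\in\CN^N$, the following holds with high probability. The system is $C$-stable at $x$, and for every $\nu$ and $\tau$ the algorithm returns a vector with
\begin{equation}
\label{equ:Error}
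 \|\widetilde x\widetilde x^*-xx^*\|\le C\,\|\nu\|_{\av}+\tau\|x\|^2 ,
\end{equation}
except with probability $1/N$ over its own choice of $\Gamma$. If $R>4$, then with high probability this holds for all $x\in\CN^N$ simultaneously. For $m=\mathcal{O}(\log N)$ the algorithm needs $\mathcal{O}(N\log^2N\,\log(N/\tau))$ arithmetic operations.
\end{theorem}

\begin{remark}
The splitting into small phase retrieval problems and its realization by the masks \eqref{equ:Masks} are taken from \cite{PYB}. The propagation of phases used there is replaced by the eigenvalue problem for $Y$, which needs no reference entry of the signal. Passing a subspace from an inner to an outer decoder is familiar from list decoding with subspace designs \cite{GX}. Step~2 is randomized subspace iteration \cite{HMT}, and Step~3 is the subgradient method for sharp weakly convex functions \cite{DDMP}.
\end{remark}

\section{Stability Analysis}
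\label{sec:Stability}

We have to control the action of the maps $T_j$ on several signals at once. Fix an integer $r$ and let $\mathcal{M}_r=\{X\in\CN^{N\times r}:\|X\|\le1\}$. The rows of $X$ are denoted by $X[t]$. Let $\mu_X$ be the empirical distribution of the $J$ matrices $T_jX\in\CN^{K\times r}$. For a fixed $X$, each matrix $T_{i,\omega}X$ has the law $\gamma_{X^*X}$.

\subsection{Some preliminary results}

The first lemma gives an upper frame bound without a logarithmic factor. The factorization in its proof is of the kind used for operator Khintchine inequalities \cite{Buc}.

\begin{lemma}
\label{lem:Norm}
There is an absolute constant $C_0$ such that for every fixed $\eta>0$, with high probability,
\[
 \frac1J\sum_j\|T_jx\|^2\le(1+\eta)\,K\big(1+C_0\sqrt{B/R}\,\big)^2\|x\|^2\qquad\text{for all }x\in\CN^N .
\]
\end{lemma}

\begin{proof}
Fix the sets $\Omega_i$ and one of the $K$ coordinates, so that the $g_i[t]$ may be regarded as scalars. The unit vectors $f_{i,t}=n^{-1/2}(\overline{\omega(t)})_{\omega\in\Omega_i}$ satisfy
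\[
 \sum_tf_{i,t}f_{i,t}^*=\frac Nn\,I\preceq qI,\qquad q=\lceil N/n\rceil .
\]
Let $S$ be the $J\times N$ matrix whose $t$-th column is $(g_i[t]f_{i,t})_{i=1}^m$. We have to bound $\|S\|_{\op}^2/m$. Wick's formula gives
\begin{equation}
\label{equ:Wick}
 \EX\trace(SS^*)^p=\sum_{\pi}\ \sum_{i:\ i_{\pi(l)}=i_{l+1}}\trace\sum_{t:\ t_{\pi(l)}=t_l}E_{1,t_1}\cdots E_{p,t_p},
 \qquad E_{l,t}=f_{i_l,t}f_{i_{l+1},t}^* .
\end{equation}
Here $\pi$ runs over the permutations of $\{1,\dots,p\}$, the constraints hold for all $l$, and $i_{p+1}=i_1$.

We claim that the innermost sum has spectral norm at most $q^{c(\pi)}$, where $c(\pi)$ is the number of cycles of $\pi$. Attach an auxiliary space $\CN^N$ with standard basis $(e_t)$ to each cycle of length at least two. For the smallest index $l$ of that cycle, an intermediate index, and the largest index, respectively, take the operators
\[
 \sum_tE_{l,t}\otimes e_t^*,\qquad \sum_tE_{l,t}\otimes e_te_t^*,\qquad \sum_tE_{l,t}\otimes e_t .
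\]
Their norms are at most $\sqrt q$, $1$ and $\sqrt q$. For a fixed point $l$ take $\sum_tE_{l,t}$, of norm at most $q$. Let each operator act as the identity on the auxiliary spaces of those other cycles which have indices on both sides of $l$. The product of these $p$ operators is the innermost sum, which proves the claim.

For a standard Gaussian $m\times q$ matrix $\Gamma$, formula \eqref{equ:Wick} holds with the trace on the right replaced by $q^{c(\pi)}$. The usual bound for Gaussian matrices \cite[Sec.~4.6]{Ver} therefore gives
\[
 \EX\|S\|_{\op}^{2p}\le n\,\EX\trace(\Gamma\Gamma^*)^p\le J\big(\sqrt m+C_0\sqrt q+C_0\sqrt p\,\big)^{2p}.
\]
Take $p=\lceil A\log N\rceil$. Since $J\le N^2$ for large $N$, Markov's inequality shows that
\[
 \|S\|_{\op}/\sqrt m\le e^{2/A}\big(1+C_0\sqrt{q/m}+C_0\sqrt{p/m}\,\big)
\]
except with probability $N^{-2}$. Finally $q/m\le B/R+1/m$. It remains to choose first $A$ and then $m/\log N$ large, and to sum over the $K$ coordinates.
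\end{proof}

From now on let $\beta=2K(1+C_0\sqrt B)^2$, which does not depend on $R$. With high probability we have, for all matrices $X$ with $N$ rows and all Hermitian $H$,
\begin{equation}
\label{equ:Upper}
 \frac1J\sum_j\|T_jX\|^2\le\beta\|X\|^2,\qquad \|\A(H)\|_{\av}\le\beta\|H\|_{\tr}.
\end{equation}
This already gives the upper bound in \eqref{equ:Stable}.

The next lemma says that the values in the complete patterns have a nearly Gaussian distribution, even for signals which are chosen after the masks. Cherapanamjeri and Nelson \cite{CN} proved such a statement for randomized Hadamard transforms with $m$ of order $\log^5N$, by exposing the coordinates of the signal in blocks of decreasing size. We also use a decreasing order, but combine it with an entropy bound and a coupling. This gives the order $\log N$.

\begin{lemma}
\label{lem:Gauss}
Fix $\eta>0$ and a $1$-Lipschitz function $\phi:\CN^{K\times r}\to\RN$. With high probability,
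\begin{equation}
\label{equ:Gauss}
 \Big|\frac1{mN}\sum_{i=1}^m\sum_{\omega\in\widehat G}\phi(T_{i,\omega}X)-\gamma_{X^*X}(\phi)\Big|\le\eta\qquad\text{for all }X\in\mathcal{M}_r .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Reduction to polynomially many classes.} With high probability $\frac1m\sum_i\|g_i[t]\|^2\le2K$ for all $t$. Round the real and imaginary parts of the entries of $X$ towards zero to multiples of $1/N$. This moves $X$ by at most $\sqrt{2r/N}$. By Parseval's identity, both terms in \eqref{equ:Gauss} change by $\mathcal{O}(N^{-1/2})$. So it suffices to prove \eqref{equ:Gauss} with $\eta/2$ for rounded matrices.

List the rows of a rounded matrix as $\xi_s=X[t_s]$, $s=1,\dots,N$, in order of decreasing norm, with a fixed rule for ties. Let $\lambda=\lfloor\log_2N\rfloor+1$ and define, for $0\le u<\lambda$,
\[
 k_u=\big\lceil\lambda\,2^u\|\xi_{2^u}\|^2\big\rceil,\qquad w_s=\frac{k_u}{\lambda\,2^u}\quad\text{for }2^u\le s<2^{u+1}.
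\]
The sequence $w_s$ is nonincreasing, because it rounds a nonincreasing sequence upwards on nested grids. Since $\sum_u2^u\|\xi_{2^u}\|^2\le2$, we have $\sum_uk_u\le3\lambda$. Thus
\begin{equation}
\label{equ:Weights}
 \|\xi_s\|^2\le w_s,\qquad \sum_sw_s\le3 ,
\end{equation}
and there are at most $2^{4\lambda}$ possible sequences $w$. Put two rounded matrices in the same class if they have the same $w$ and the same Gram matrix $X^*X$. There are at most $N^A$ classes, where $A$ depends only on $r$.

Fix a class with Gram matrix $Q$. Let $\mathcal{E}$ be the event that the difference in \eqref{equ:Gauss}, without the absolute value, exceeds $\eta/2$ for some $X$ of this class. As $\phi$ may be replaced by $-\phi$, it suffices to show that $\PR(\mathcal{E})\le N^{-A-2}$. Assume the contrary. For the rest of the proof we work under the conditional probability $\PR(\cdot\,|\,\mathcal{E})$, and $X$ is the first matrix of the class, in a fixed order, which witnesses $\mathcal{E}$.

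\emph{Entropy.} The pair $\chi_s=(t_s,\xi_s)$ is now random. It takes values in a fixed set $\Sigma$ with at most $N(2N+1)^{2r}$ elements. Put $\zeta_s=(g_i[t_s])_{i=1}^m\in\CN^{mK}$, and let $\mathcal{G}_s$ be the $\sigma$-algebra generated by
\[
 \chi_1,\zeta_1,\dots,\chi_{s-1},\zeta_{s-1},\chi_s .
\]
Let $h_s$ be the expected relative entropy of the conditional law of $\zeta_s$ given $\mathcal{G}_s$ with respect to the standard Gaussian measure $\gamma$.

Prescribe values of $\chi_1,\dots,\chi_s$ and a Borel set $F$. Before conditioning, the mask entries at $s$ prescribed distinct positions have the law $\gamma^{\otimes s}$. Hence the conditional probability that these values occur and that $(\zeta_1,\dots,\zeta_s)\in F$ is at most $\gamma^{\otimes s}(F)/\PR(\mathcal{E})$. So $(\chi_1,\zeta_1,\dots,\chi_s,\zeta_s)$ has density at most $|\Sigma|^s/\PR(\mathcal{E})$ with respect to the product of uniform and Gaussian measures. In the chain rule for relative entropy we drop the nonnegative terms which belong to the $\chi_u$, and obtain
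\[
 h_1+\dots+h_s\le s\log|\Sigma|+(A+2)\log N\le A's\log N
\]
for all $s$, where $A'$ depends only on $r$. Summation by parts and \eqref{equ:Weights} give
\begin{equation}
\label{equ:Entropy}
 \sum_sw_sh_s\le3A'\log N .
\end{equation}

\emph{Coupling.} Apply Theorem~\ref{thm:Tal} conditionally on $\mathcal{G}_s$. It gives a vector $\zeta_s'$ which is measurable with respect to $\mathcal{G}_s$ and $\zeta_s$, is standard Gaussian given $\mathcal{G}_s$, and satisfies $\EX\|\zeta_s-\zeta_s'\|^2\le2h_s$. Write $\zeta_s'=(\zeta'_{s,i})_{i=1}^m$ and put
\[
 W_{i,\omega}=\sum_{s=1}^N\overline{\omega(t_s)}\,\zeta'_{s,i}\,\xi_s .
\]
Each $W_{i,\omega}$ has exactly the law $\gamma_Q$. To see this, fix $\Theta\in\CN^{K\times r}$. Since $t_s$ and $\xi_s$ are $\mathcal{G}_s$-measurable, the bounded variable
\[
 \exp\Big(\mathrm{i}\operatorname{Re}\trace\big(\Theta^*\,\overline{\omega(t_s)}\,\zeta'_{s,i}\,\xi_s\big)+\tfrac14\|\Theta\xi_s^*\|^2\Big)
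\]
has conditional expectation $1$ given $\mathcal{G}_s$. The corresponding variables with smaller index are $\mathcal{G}_s$-measurable. So the product over all $s$ has expectation $1$. But $\sum_s\|\Theta\xi_s^*\|^2=\trace(\Theta Q\Theta^*)$ is not random. Hence $W_{i,\omega}$ has the characteristic function of $\gamma_Q$.

By Parseval's identity, \eqref{equ:Weights} and \eqref{equ:Entropy},
\[
 \EX\,\frac1{mN}\sum_{i,\omega}\|T_{i,\omega}X-W_{i,\omega}\|^2
 =\frac1m\sum_s\EX\,\|\zeta_s-\zeta_s'\|^2\|\xi_s\|^2\le\frac{6A'\log N}{m}.
\]
The difference in \eqref{equ:Gauss} thus has expectation at most $(6A'\log N/m)^{1/2}$. For large $m/\log N$ this is less than $\eta/2$, which contradicts the choice of $X$.
\end{proof}

After subsampling, the same conclusion holds for matrices with not too many nonzero rows.

\begin{lemma}
\label{lem:Sparse}
For every $\eta>0$ there is $c>0$, independent of $R$, with the following property. If $1\le s\le N$ and $s\log(eN/s)\le cJ$, then with high probability
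\[
 d_{\mathrm{BL}}(\mu_X,\gamma_{X^*X})\le\eta\qquad\text{for all $X\in\mathcal{M}_r$ with at most $s$ nonzero rows.}
\]
\end{lemma}

\begin{proof}
By \eqref{equ:Upper}, both measures have second moment at most $\beta$. Apply the Arzel\`a--Ascoli theorem on a large ball. It gives a finite family of $1$-Lipschitz functions with $|\phi|\le1$, depending only on $K,r,\beta,\eta$, for which it suffices to prove $|\mu_X(\phi)-\gamma_{X^*X}(\phi)|\le\eta/2$. Apply Lemma~\ref{lem:Gauss} with $\eta/8$ to each of them.

The matrices in question have a net of mesh $\eta/(8\sqrt\beta)$ with at most $\exp(Cs\log(eN/s))$ points. Condition on the masks and use Hoeffding's bound for the moment generating function under sampling without replacement \cite{Hoe}. At a given net point, $\mu_X(\phi)$ differs from the complete average in \eqref{equ:Gauss} by more than $\eta/8$ with probability at most $2\exp(-J\eta^2/128)$. For small $c$, a union bound covers the net. By \eqref{equ:Upper}, passing to the nearest net point changes each of $\mu_X(\phi)$ and $\gamma_{X^*X}(\phi)$ by at most $\eta/8$.
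\end{proof}

The last preparation says that the sampling sets have no frequent differences.

\begin{lemma}
\label{lem:Diff}
With high probability, for every $i$ and every character $\chi\ne1$ there are at most $2n^2/N$ pairs $\omega,\omega'\in\Omega_i$ with $\omega\overline{\omega'}=\chi$.
\end{lemma}

\begin{proof}
The expected number of pairs is $n(n-1)/(N-1)\le n^2/N$. Exchanging one element of $\Omega_i$ changes the number by at most $2$. Reveal the elements one by one. By Azuma's inequality the bound fails with probability at most $\exp(-n^3/(8N^2))$. By \eqref{equ:Range} we have $n\ge N^{3/4}/B$, so we may sum over $i$ and $\chi$.
\end{proof}

\subsection{A dimension count for subsampled patterns}

Let $Z\subset\CN^{K\times r}$ have codimension $\kappa$, and let $\X$ be a family of matrices with $\Delta$ real parameters. For generic maps $T_j$ one expects that no $X\in\X$ satisfies all $J$ conditions $T_jX\in Z$ as soon as $\kappa J>\Delta$. The next theorem proves this for our maps, with a margin that does not depend on $N$. The separation of large and small coordinates in its proof is customary in the study of least singular values \cite{RV}.

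\begin{theorem}
\label{thm:Count}
Fix $\kappa>0$, $0<\varepsilon<1$, $A\ge1$, and a continuous function $\psi:\CN^{K\times r}\to[0,\infty)$ with zero set $Z$. There is $c>0$ with the following property. Let $\X\subset\mathcal{M}_r$ and $\Delta\le(1-\varepsilon)\kappa J$ be such that for all $0<\delta\le1$:
\begin{enumerate}
\item[(a)] $\gamma_{X^*X}\{W:\dist(W,Z)\le\delta\}\le A\delta^\kappa$ for every $X\in\X$;
\item[(b)] $\X$ contains a $\delta$-net with at most $(A/\delta)^\Delta$ points.
\end{enumerate}
Then, with high probability,
\[
 \frac1J\sum_j\psi(T_jX)\ge c\qquad\text{for all }X\in\X .
\]
No constant depends on $\X$.
\end{theorem}

\begin{proof}
Let $0<\delta<1$ be a constant to be chosen later. The constants $C_1,C_2,\dots$ below do not depend on $\delta$. Put
\[
 f(W)=\delta^{-1}\min\{1,\dist(W,Z)\}.
\]
By (a) we have $\gamma_{X^*X}\{f\le u\}\le A(u\delta)^\kappa$ for all $u>0$, and hence $\gamma_{X^*X}(e^{-f})\le C_1\delta^\kappa$. Since $f(W+\delta\Gamma)\ge f(W)-\|\Gamma\|$, also
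\begin{equation}
\label{equ:SmallBall}
 \gamma_{X^*X+\delta^2I}(e^{-f})\le C_2\,\delta^\kappa\qquad\text{for all }X\in\X .
\end{equation}
Choose a constant $\theta=\theta(\delta)>0$ so small that $s=\lceil\theta N\rceil$ is admissible in Lemma~\ref{lem:Sparse} with $\eta=\delta$. Let $\mathcal{E}_0$ be the event that \eqref{equ:Upper} and the conclusions of Lemmas~\ref{lem:Sparse} and~\ref{lem:Diff} hold. It has high probability. We claim that for every fixed $X\in\X$
\begin{equation}
\label{equ:Claim}
 \PR\big(\mathcal{E}_0\cap\{\mu_X(f)\le1+\sqrt\beta\}\big)\le2\,(C_4\,\delta^\kappa)^J .
\end{equation}

Write $X=U+V$, where $U$ keeps the $s$ largest rows of $X$ and $V$ keeps the others. Then $\|V[t]\|^2\le1/s$ and $X^*X=U^*U+V^*V$. Take additional independent standard Gaussian matrices $\Gamma_j\in\CN^{K\times r}$, and put
\[
 W_j=T_jV+\delta\,\Gamma_j,\qquad Q=V^*V+\delta^2I .
\]
Let $\mathcal{G}$ be generated by the sets $\Omega_i$ and by the mask entries at the $s$ positions kept in $U$.

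\emph{The small rows.} Condition on $\mathcal{G}$, and suppose that the conclusion of Lemma~\ref{lem:Diff} holds. Fix $i$ and one of the $K$ row indices, and stack the adjoints of these rows of $W_{i,\omega}$, $\omega\in\Omega_i$. This gives $mK$ independent circular Gaussian vectors in $\CN^{nr}$, with covariance matrices
\[
 \Sigma_i=I_n\otimes Q+E_i\ \succeq\ \delta^2I .
\]
The diagonal blocks of $E_i$ vanish, and its block $(\omega,\omega')$ is $\sum_t\omega(t)\overline{\omega'(t)}\,V[t]^*V[t]$ otherwise. Lemma~\ref{lem:Diff} and Parseval's identity give
\[
 \|E_i\|^2\le\frac{2n^2}{N}\cdot N\sum_t\|V[t]\|^4\le\frac{2n^2}{s}.
\]
Integrating the derivative of $\log\det$ along the segment from $I_n\otimes Q$ to $\Sigma_i$, we get
\[
 \big|\log\det\Sigma_i-n\log\det Q\big|\le\delta^{-2}\|E_i\|_{\tr}\le n\,\delta^{-2}\sqrt{2rn/s}\le n/K .
\]
The last step holds for large $N$, because $n/N=\mathcal{O}(1/\log N)$. The joint conditional density of the $W_j$ is therefore at most $e^J(\pi^r\det Q)^{-KJ}$. Equivalently, their density with respect to $\gamma_Q^{\otimes J}$ is at most
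\begin{equation}
\label{equ:Density}
 \exp\Big(J+\sum_j\|W_jQ^{-1/2}\|^2\Big).
\end{equation}

\emph{The large rows.} Define
\[
 F(H)=-\log\int e^{-f(H+W)}\,d\gamma_Q(W),\qquad H\in\CN^{K\times r}.
\]
Like $\delta f$, the function $\delta F$ is $1$-Lipschitz with values in $[0,1]$. On $\mathcal{E}_0$, Lemma~\ref{lem:Sparse}, Jensen's inequality and \eqref{equ:SmallBall} yield
\begin{equation}
\label{equ:Head}
 \mu_U(F)\ge\gamma_{U^*U}(F)-1\ge-\log\gamma_{U^*U+Q}(e^{-f})-1\ge-\log(C_2\delta^\kappa)-1 .
\end{equation}
Note that $\mu_U(F)$ is $\mathcal{G}$-measurable.

\emph{Proof of \eqref{equ:Claim}.} The event $\sum_j\|\Gamma_j\|^2\le2KrJ$ has probability at least $1/2$ and is independent of the event in \eqref{equ:Claim}. We have $\|VQ^{-1/2}\|^2\le r$ and $\|\delta Q^{-1/2}\|_{\op}\le1$. So if both events occur, then \eqref{equ:Upper} gives
\begin{equation}
\label{equ:Both}
 \sum_j\Big(f(T_jU+W_j)+\|W_jQ^{-1/2}\|^2\Big)\le C_3J .
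\end{equation}
On the set \eqref{equ:Both}, the density \eqref{equ:Density} is at most $\exp\big((1+C_3)J-\sum_jf(T_jU+W_j)\big)$. Integrate with respect to $\gamma_Q^{\otimes J}$. The conditional probability of \eqref{equ:Both} given $\mathcal{G}$ is then at most $\exp\big((1+C_3-\mu_U(F))J\big)$. Together with \eqref{equ:Head}, this proves \eqref{equ:Claim} with $C_4=C_2e^{2+C_3}$.

\emph{Conclusion.} Sum \eqref{equ:Claim} over the net in (b). The sum is at most $2(C_4A^\kappa\delta^{\varepsilon\kappa})^J$, and we fix $\delta$ so that this is at most $2e^{-J}$. With high probability, $\mu_X(f)>1+\sqrt\beta$ on the net. By \eqref{equ:Upper} it follows that $\mu_X(f)\ge1$ on all of $\X$.

For every $X\in\X$, at least $\delta J/2$ indices $j$ thus satisfy $\dist(T_jX,Z)\ge\delta/2$. At most $\delta J/4$ indices satisfy $\|T_jX\|^2>4\beta/\delta$. So at least $\delta J/4$ of the matrices $T_jX$ lie in a fixed compact set on which $\psi$ is positive.
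\end{proof}

We shall verify (b) in two ways. Every subset of $\mathcal{M}_r$ satisfies it with $\Delta=2Nr$. Further, let $x_0$ be a unit vector, and consider the matrices in $\mathcal{M}_2$ whose columns lie in a two-dimensional subspace containing $x_0$. They have the form $[x_0,w]P$ with a unit vector $w$ and $P\in\CN^{2\times2}$, $\|P\|\le1$. Every set of such matrices therefore satisfies (b) with $\Delta=2N+8$. For a given signal $x$ we take $x_0=x/\|x\|$, or any unit vector if $x=0$.

\subsection{Bounds on the reconstruction error}
\label{sec:Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
Let $r=2$ and $\psi(u,v)=\big||u|^2-|v|^2\big|$. Let $\X$ consist of the matrices of norm one with orthogonal columns. For $X\in\X$, the variables $u,v$ are independent under $\gamma_{X^*X}$. One of them has variance at least $1/2$, so its modulus has a uniformly bounded density. Since $\dist((u,v),Z)\ge\big||u|-|v|\big|/\sqrt2$, condition (a) holds with $\kappa=1$. Moreover $\kappa J=L\ge RN$.

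A matrix $H=zz^*-xx^*\ne0$ has at most one positive and one negative eigenvalue. So $H=\|H\|_{\tr}(x_1x_1^*-x_2x_2^*)$ with $X=[x_1,x_2]\in\X$, where $x_1,x_2$ lie in the span of $x$ and $z$. Then
\[
 \|\A(H)\|_{\av}=\|H\|_{\tr}\cdot\frac1J\sum_j\psi(T_jX).
\]
For $R>4$ apply Theorem~\ref{thm:Count} with $\Delta=4N$. For a given $x$ and $R>2$, restrict $\X$ as described above and use $\Delta=2N+8$. This gives the lower bound in \eqref{equ:Stable}. The upper bound follows from \eqref{equ:Upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Fast}]
Take the frame of Lemma~\ref{lem:Local}. The number $R'=2(k-1)^2R/B$ tends to $R$ as $k\to\infty$. Fix $k$ so that $R'>2$, and so that $R'>4$ if $R>4$.

\emph{Stability.} Let $r=2$, let $\X=\{X:X^*X=I/2\}$, and put
\[
 \psi(u,v)=\min_{0\le\lambda\le1}\|\B(u)-\lambda\B(v)\|_1 .
\]
If $\psi(u,v)=0$, then $u$ lies in the span of $\B^{-1}(\B(v))$. So the semialgebraic set $Z$ has real codimension at least $\kappa=2(K-k)$. Theorem~\ref{thm:Tube} gives (a), and $\kappa J\ge R'N$. Every $H=zz^*-xx^*$ equals $\pm\|H\|_{\op}(x_1x_1^*-\lambda x_2x_2^*)$, where $0\le\lambda\le1$ and $x_1,x_2$ is an orthonormal basis of a plane containing $x$ and $z$. As in the previous proof, Theorem~\ref{thm:Count} gives a constant $0<\alpha\le1$ with
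\begin{equation}
\label{equ:Alpha}
 \|\A(zz^*-xx^*)\|_{\av}\ge\alpha\|zz^*-xx^*\|\qquad\text{for all }z .
\end{equation}
This holds for the given $x$, and for all $x$ if $R>4$.

\emph{The small eigenvalues of $Y$.} Next let $r=K$, let $\X=\{X:X^*X=I/K\}$, and put $\psi(W)=\sum_{l>k}\sigma_l(W)^2$. The matrices of rank at most $k$ have real codimension $\kappa=2(K-k)^2$. With $\Delta=2NK$ we get $\kappa J/\Delta\ge R'/2>1$. So Theorem~\ref{thm:Count} applies, with some constant $c_1>0$.

Let $Y$ be any matrix of the form \eqref{equ:Y} in which each $I-P_j$ has rank at most $k$. Let the columns of $U$ be orthonormal eigenvectors for its $K$ smallest eigenvalues $\lambda_1\le\dots\le\lambda_K$, and put $X=U/\sqrt K$. By the Eckart--Young theorem,
\begin{equation}
\label{equ:Gap}
 \lambda_K\ge\trace(X^*YX)=\frac1J\sum_j\|P_jT_jX\|^2\ge\frac1J\sum_j\psi(T_jX)\ge c_1 .
\end{equation}
Also $0\preceq Y\preceq\beta I$. The rest of the proof uses only \eqref{equ:Upper}, \eqref{equ:Alpha} and \eqref{equ:Gap}.

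\emph{Reduction to small noise.} Put $e=\|\nu\|_{\av}$. By \eqref{equ:Alpha},
\begin{equation}
\label{equ:Residual}
 \alpha\|\widetilde x\widetilde x^*-xx^*\|\le\ell(\widetilde x)+e .
\end{equation}
This settles the case $b=0$, so let $\|b\|_{\av}=1$. We shall choose a constant $0<e_0\le1/2$. If $e\ge e_0$, then $\ell(\widetilde x)\le\ell(0)=1\le e/e_0$, and \eqref{equ:Error} follows. So assume $e<e_0$. Then \eqref{equ:Upper} and \eqref{equ:Alpha} with $z=0$ give $1/(2\beta)\le\|x\|^2\le2/\alpha$.

Let $d(z)=\min_{|c|=1}\|z-cx\|$. By \eqref{equ:Orbit}, \eqref{equ:Upper} and \eqref{equ:Alpha}, there are constants $0<\alpha_1\le1\le\beta_1$ such that
\[
 \alpha_1d(z)-e\le\ell(z)\le\beta_1d(z)+e\quad\text{and}\quad\|\partial\ell(z)\|\le\beta_1
 \qquad\text{whenever }d(z)\le1 .
\]
Put $\rho=\alpha_1/(4\beta)$.

\emph{Steps 1 and 2.} Summing \eqref{equ:List} over the blocks gives
\[
 x^*Yx\le\delta\beta\|x\|^2+C_\delta Be .
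\]
Let $x'$ be the component of $x$ in the eigenspaces of $Y$ with eigenvalue at most $c_1/2$. Then $\|x-x'\|^2\le2x^*Yx/c_1$. Choose first $\delta$ and then $e_0$ so small that $\|x-x'\|\le\rho/3$.

By \eqref{equ:Gap}, the vector $x'$ lies in the range of $U$, and $Y\succeq c_1I$ on the orthogonal complement of this range. The $K\times K$ matrix $U^*\Gamma$ is standard Gaussian. So for large $N$, with probability at least $1-1/N$, both $\Gamma$ and $(U^*\Gamma)^{-1}$ have norm at most $N^2$. Put $S=I-Y/2\beta$ and $w=(U^*\Gamma)^{-1}U^*S^{-q}x'$. Then $UU^*S^q\Gamma w=x'$, and hence
\[
 \|S^q\Gamma w-x'\|\le N^4\Big(\frac{1-c_1/2\beta}{1-c_1/4\beta}\Big)^q\|x\|\le\rho/3
\]
for a suitable $q=\mathcal{O}(\log N)$. Thus $\dist(x,\mathcal{U})\le2\rho/3$. In Step~3 we use a net of mesh $\rho/3$ in the ball of radius $\sqrt{2/\alpha}$ in $\mathcal{U}$. It has a bounded number of points, and one of them satisfies $d(z_0)\le\rho$.

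\emph{Step 3.} Let $cx$, $|c|=1$, be nearest to $z$. Expanding $|v_l^*(cx)|^2$ around $z$ and using \eqref{equ:Upper}, we get
\[
 e=\ell(cx)\ge\ell(z)-\operatorname{Re}\big((z-cx)^*\partial\ell(z)\big)-\beta\,d(z)^2 .
\]
If $8e/\alpha_1\le d(z)\le\rho$, it follows that $\operatorname{Re}\big((z-cx)^*\partial\ell(z)\big)\ge\alpha_1d(z)/2$. Put
\[
 \vartheta=\frac{\alpha_1}{2\beta_1},\qquad \rho_i=(1-\vartheta^2)^{i/2}\rho,\qquad h_i=\frac{\vartheta\rho_i}{\beta_1}.
\]
If $8e/\alpha_1\le d(z_i)\le\rho_i$, then
\[
 d(z_{i+1})^2\le d(z_i)^2-2\vartheta^2\rho_i\,d(z_i)+\vartheta^2\rho_i^2\le\rho_{i+1}^2 .
\]
For the second inequality, note that the middle term is convex in $d(z_i)$ and check the values $0$ and $\rho_i$, using $\vartheta\le1/2$. So for every $i$, one of $z_0,\dots,z_i$ satisfies $d\le\max\{8e/\alpha_1,\rho_i\}$. After $i$ steps we therefore have $\ell(\widetilde x)\le(1+8\beta_1/\alpha_1)e+\beta_1\rho_i$. With $i=\mathcal{O}(\log(1/\tau))$, inequality \eqref{equ:Residual} gives \eqref{equ:Error}.

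Finally, an application of $Y$ to a vector and an evaluation of $\ell$ or $\partial\ell$ each take $\mathcal{O}(m)$ fast Fourier transforms. The algorithm performs $\mathcal{O}(\log(N/\tau))$ of these operations.
\end{proof}

\section{Signal Recovery via SDP}
\label{sec:SDP}

We now consider the following form of PhaseLift \cite{CL}:
\begin{equation}
\label{equ:SDP}
 \text{minimize}\quad\|\A(X)-b\|_{\av}\qquad\text{subject to}\quad X\succeq0 .
\end{equation}
We say that \eqref{equ:SDP} \emph{recovers $x$ with constant $C$} if, for every $\nu$, each minimizer for the data $b=\A(xx^*)+\nu$ satisfies $\|X-xx^*\|\le C\|\nu\|_{\av}$. The next lemma is the dual certificate argument of \cite{CSV,CL}, in the form needed here.

\begin{lemma}
\label{lem:Cert}
Let $\|x\|=1$. Assume that $\|\A(H)\|_{\av}\ge\alpha\|H\|$ on $\mathcal{T}_x$, and that $\|\A(H)\|_{\av}\le\beta'\trace H$ for $H\succeq0$. Suppose that $Y=\frac1L\sum_lw_lv_lv_l^*$ has real weights $|w_l|\le A$ and satisfies
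\[
 z^*Yz\ge c\|z\|^2\quad\text{for }z\perp x,\qquad \|Yx\|\le c\alpha/(4\beta') .
\]
Then \eqref{equ:SDP} recovers every multiple of $x$, with a constant that depends only on the positive numbers $\alpha,\beta',c,A$.
\end{lemma}

\begin{proof}
Let $X$ be a minimizer for the signal $\lambda x$, and put $H=X-|\lambda|^2xx^*$. Then $e=\|\A(H)\|_{\av}\le2\|\nu\|_{\av}$. Write $H=H_1+H_2$ with $H_1\in\mathcal{T}_x$ and $H_2=(I-xx^*)X(I-xx^*)\succeq0$. The assumptions on $\A$ give $\alpha\|H_1\|\le e+\beta'\trace H_2$. The projection of $Y$ onto $\mathcal{T}_x$ has norm at most $2\|Yx\|$. Hence
\[
 Ae\ge\trace(YH)\ge c\trace H_2-\frac{c\alpha}{2\beta'}\|H_1\|\ge\frac c2\trace H_2-\frac{c}{2\beta'}\,e .
\]
So $\trace H_2$, and then $\|H_1\|$, are bounded by constant multiples of $e$.
\end{proof}

We apply the lemma to independent masks, and to the local frame with $K=2$ and $B=4$ used in \cite{PYB}. For that frame, the four matrices $a_la_l^*$ form a basis of the Hermitian $2\times2$ matrices \cite{BBCE}. This is the only property of it that we need.

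\begin{theorem}
\label{thm:SDP}
\begin{enumerate}
\item Let $K=B=1$. There are absolute constants $R_0$ and $C$ such that for $R\ge R_0$, with high probability, \eqref{equ:SDP} recovers all $x\in\CN^N$ with constant $C$.
\item Take the local frame of \cite{PYB}. For $R>4$ there is $C$ such that, for each $x\in\CN^N$, the program \eqref{equ:SDP} recovers $x$ with constant $C$ with high probability. For $R>8$ this holds for all $x$ simultaneously.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with independent masks. Let $\eta>0$. If $R$ is large in terms of $\eta$, then Lemma~\ref{lem:Norm} and Lemma~\ref{lem:Sparse} with $s=N$ show that, with high probability,
\[
 d_{\mathrm{BL}}(\mu_X,\gamma_{X^*X})\le\eta,\qquad \mu_X(\|\cdot\|^2)\le\gamma_{X^*X}(\|\cdot\|^2)+\eta
 \qquad\text{for all }X\in\mathcal{M}_2 .
\]
Let $h$ be a fixed continuous function on $\CN^2$ of at most quadratic growth. These inequalities imply that $|\mu_X(h)-\gamma_{X^*X}(h)|\le1/64$ for all $X$, provided that $\eta$ is small in terms of $h$. Otherwise there would be counterexamples with $\eta\to0$ whose Gram matrices converge to some $Q$. The measures would converge weakly to $\gamma_Q$. Their second moments would converge as well, by the upper bound and Fatou's lemma. So the integrals of $h$ would converge, which is a contradiction.

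First take $h(u,v)=\big||u|^2-|v|^2\big|$. For $Q=\operatorname{diag}(s,1-s)$ we have $\gamma_Q(h)=s^2+(1-s)^2\ge1/2$. As in the proof of Theorem~\ref{thm:Main}, the assumptions on $\A$ in Lemma~\ref{lem:Cert} hold at every unit vector $x$, with $\alpha=1/4$ and $\beta'=2$.

Next put $\varphi(s)=4e^{-s}-1$ and $w_l=\varphi(|v_l^*x|^2)$. A standard Gaussian scalar $g$ satisfies $\EX\varphi(|g|^2)=1$ and $\EX\varphi(|g|^2)|g|^2=0$. For a unit vector $z$, take $X=[x,z]/\sqrt2$ and $h(u,v)=2\varphi(2|u|^2)|v|^2$. Then
\[
 \mu_X(h)=z^*Yz,\qquad \gamma_{X^*X}(h)=1-|x^*z|^2 .
\]
Hence $\|Y-(I-xx^*)\|_{\op}\le1/64$, and Lemma~\ref{lem:Cert} applies with $c=1/2$ and $A=3$.

Now we prove the second statement. Use Theorem~\ref{thm:Count} with $r=2$, $X^*X=I/2$ and $\psi(W)=\sigma_2(W)^2$. The singular $2\times2$ matrices have real codimension $\kappa=2$, so $\kappa J\ge RN/2$. We obtain $c>0$ with
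\begin{equation}
\label{equ:Sigma}
 \frac1J\sum_j\sigma_2(T_jU)^2\ge c\qquad\text{for all }U=[x,z]\text{ with orthonormal columns}.
\end{equation}
Here $x$ is a given unit vector if $R>4$, and is arbitrary if $R>8$.

Every $H\in\mathcal{T}_x$ has the form $UH'U^*$ for such a $U$, and $\|T_jHT_j^*\|\ge\sigma_2(T_jU)^2\|H\|$. Since the $a_la_l^*$ form a basis, \eqref{equ:Sigma} gives the required lower bound on $\mathcal{T}_x$. The upper bound is \eqref{equ:Upper}.

The certificate is the one of \cite[Sec.~5]{PYB}. Choose unit vectors $q_j\in\CN^2$ orthogonal to $T_jx$, and put $Y=\frac1J\sum_jT_j^*q_jq_j^*T_j$. Expanding $q_jq_j^*$ in the basis $a_la_l^*$ shows that $Y$ has bounded weights. Clearly $Yx=0$. For a unit vector $z\perp x$, inequality \eqref{equ:Sigma} gives $z^*Yz=\frac1J\sum_j\|q_j^*T_jU\|^2\ge c$.
\end{proof}

\section{Lower Bounds}
\label{sec:Lower}

The following bounds hold for every system of the form \eqref{equ:System}, whether random or deterministic. The bounds on $L$ are known. The bound on $M$ is a quantitative form of the argument with coordinate signals in \cite{GKK}.

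\begin{theorem}
\label{thm:Lower}
If a system is $C$-stable at one signal $x\ne0$, then $L\ge2N-1$. If it is $C$-stable at all signals, then
\[
 L\ge4N-\mathcal{O}(\log N)\qquad\text{and}\qquad M\ge\frac{\log N}{\log(1+\sqrt2\,C^2)} .
\]
\end{theorem}

\begin{proof}
Stability at $x$ makes $\A$ injective on $\mathcal{T}_x$, which has real dimension $2N-1$. Stability at all signals implies injectivity modulo a global phase, and the second bound on $L$ is then the theorem of \cite{HMW}.

For $t\in G$ let $y_t=\big(|\Omega_i|\,|p_i[t]|^2/L\big)_{i=1}^M\in\RN^M$. Applying \eqref{equ:Stable} to the standard basis vectors gives, for $t\ne t'$,
\[
 \|y_t\|_1=\|\A(e_te_t^*)\|_{\av}\le C,\qquad
 \|y_t-y_{t'}\|_1=\|\A(e_te_t^*-e_{t'}e_{t'}^*)\|_{\av}\ge\sqrt2/C .
\]
A comparison of volumes in $\RN^M$ yields $N\le(1+\sqrt2\,C^2)^M$.
\end{proof}

\begin{remark}
With four masks, as in \cite{PYB}, the constant in \eqref{equ:Stable} must therefore grow with $N$ for some signals. Likewise, a system which records complete patterns and is stable at all signals with a bounded constant needs at least of the order of $N\log N$ samples. A bounded rate is possible only if many masks are used and most of each pattern, on average, is left out.
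\end{remark}

\section{Summary}
\label{sec:Summary}

The critical sampling rate for phase retrieval from coded diffraction patterns, with a stability constant independent of the dimension, is $4$ for all signals and $2$ for a given signal. Independent Gaussian masks work at every rate above these thresholds, and $\mathcal{O}(\log N)$ of them suffice. For stability at all signals, this order is optimal. PhaseLift needs only a bounded rate, and masks arranged in groups allow recovery in nearly linear time at every rate above the thresholds.

The masks and sampling sets are random, and the proofs use the Gaussian distribution of the masks. Several constants come from compactness, and we have not estimated their growth as the rate approaches a threshold. It remains open whether explicit masks can give the same guarantees.

\end{document}
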